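\documentclass[a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}

\newcommand{\game}{\mathcal{G}}
\newcommand{\quot}{\mathcal{H}}
\newcommand{\own}{\mathcal{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Attr}{\mathsf{Attr}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\Esc}{\mathsf{Esc}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\wt}{\mathsf{wt}}

\begin{document}

\title{Escape Stuttering Equivalence for Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Coarser than Governed Stuttering, in $\bigO(nm)$ Time}
\institute{}
\maketitle

\begin{abstract}
We introduce escape stuttering equivalence for parity games. We prove that it
is strictly coarser than both stuttering equivalence and governed stuttering
bisimilarity, that equivalent vertices have the same winner, and that it admits
a quotient with one vertex per class. For a game with $n$ vertices, $m$ edges
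and $k\le n$ classes, the quotient can be computed in $\bigO(km)$ time, against
the published $\bigO(n^2m)$ for governed stuttering bisimilarity. We also
compute the latter relation in $\bigO(m^2\log n)$ time. Finally, an
$\bigO(m^{2-\varepsilon})$ algorithm for either of these two relations would
decide satisfiability of general Boolean circuits of subexponential size
exponentially faster than exhaustive search.
\end{abstract}

\section{Introduction}

In a parity game~\cite{EJ,Zie}, two players, \emph{even} and \emph{odd}, push a
token through a finite directed graph forever. Each vertex has an owner, who
chooses the next move, and a \emph{priority}. The least priority that recurs
decides who wins. Solving the game means finding the winner from every vertex,
and model checking the modal $\mu$-calculus reduces to this task. Recent
preprints report polynomial algorithms for it, but the exponents are large: one
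explicit bound is $\bigO(m+n^{41})$, for $n$ vertices and $m$
edges~\cite{Com}. It therefore remains useful to shrink a game before solving
it, provided that the shrinking is cheap.

Fritz and Wilke~\cite{FW} proposed delayed simulation for this purpose, at a
cost of $\bigO(n^3md^2)$ for $d$ priorities. Cranen, Keiren and
Willemse~\cite{CKW11} then proved that \emph{stuttering equivalence} is finer
than winner equivalence. This relation can be computed in $\bigO(nm)$
time~\cite{GV}, and by now in $\bigO(m\log n)$ time~\cite{GJKW}, but it never
relates vertices with different owners. The same authors removed that
restriction with \emph{governed stuttering bisimilarity}~\cite{CKW12}. In their
lattice of parity game equivalences~\cite{CKW18}, this relation and delayed
simulation equivalence are the two coarsest ones below winner equivalence, and
they are incomparable. The extra compression has a price: the best bound we know
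of for governed stuttering bisimilarity is the original $\bigO(n^2m)$.

We show that one can compress further and pay less. Along a stretch of vertices
of equal priority, exactly one player loses by staying forever. Our equivalence
records where \emph{that} player can force the token, and it lets the token pass
through other classes of the same priority on the way. Besides this, it records
only plain reachability, without regard to owners. We make two contributions.

First, we strengthen the winner-preservation theorems of~\cite{CKW11,CKW12}.
The new relation, \emph{escape stuttering equivalence}, lies strictly between
governed stuttering bisimilarity and winner equivalence. There are arbitrarily
large games that it reduces to three vertices, and on which governed stuttering
bisimilarity is the identity. Winners and winning strategies can be recovered
from the quotient.

Second, we compute the quotient in $\bigO(km)$ time, where $k\le n$ is its
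number of vertices. This saves a factor of at least $n$ on the bound
of~\cite{CKW12}. For governed stuttering bisimilarity itself we obtain
$\bigO(m^2\log n)$, which improves on $\bigO(n^2m)$ when $m=o(n^2/\log n)$. A
reduction from circuit satisfiability gives a conditional lower bound: neither
relation can be computed in $\bigO(m^{2-\varepsilon})$ time unless exhaustive
search for general circuits can be beaten by an exponential factor.

Several ingredients come from earlier work. Comparing states by what a player
can force goes back to alternating bisimulation~\cite{AHKV}, with stuttering
versions in~\cite{CKW12,KMMF}. Letting a matching path leave its class is the
idea behind weak bisimulation~\cite{Mil}. Bottom vertices are due to Groote and
Vaandrager~\cite{GV}, and describing stuttering equivalence through closure
under set operators follows Ranzato and Tapparo~\cite{RT}. Our lower bound
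adapts a construction for generalised B\"uchi games by Chatterjee, Dvo\v{r}\'ak,
Henzinger and Loitzenbauer~\cite{CDHL}.

\paragraph{Structure.} Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:equiv} defines the new equivalence and proves that it may be
used for minimisation. Section~\ref{sec:complexity} contains the algorithms and
the lower bound, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The facts about games and attractors collected here are standard;
see~\cite{Zie} for background.

\subsection{Parity Games}

\begin{definition}
A \emph{parity game} $\game=(V,\to,\Omega,\own)$ consists of a finite directed
graph $(V,\to)$ in which every vertex has a successor, a priority function
$\Omega:V\to\mathbb{N}$, and an owner function $\own:V\to\{0,1\}$.
\end{definition}
Player $0$ is even and player $1$ is odd. We write $n=|V|$ and $m=|{\to}|$, so
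that $m\ge n$, and $V_p$ for the set of vertices of priority $p$.

\paragraph{Winner.} A \emph{play} is an infinite path. Player $i$ wins it if
the least priority occurring infinitely often on it is congruent to $i$
modulo~$2$.

\paragraph{Strategies.} A \emph{strategy} for $i$ assigns a successor to each
finite path ending in a vertex of $i$. It is \emph{memoryless} if the choice
depends on the last vertex only. A path is \emph{consistent} with a strategy if
it follows these choices, and the strategy \emph{wins from $v$} if $i$ wins all
consistent plays from $v$. From each vertex exactly one player has a winning
strategy, and it can be taken memoryless~\cite{EJ,Zie}.

\paragraph{Attractors.} Let $X,U\subseteq V$. The set $\Attr_i(X,U)$ is the
least $Z\supseteq U$ that obeys two rules:
\begin{itemize}
\item if $v\in X$, $\own(v)=i$ and some successor of $v$ is in $Z$, then
$v\in Z$;
\item if $v\in X$, $\own(v)\ne i$ and all successors of $v$ are in $Z$, then
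$v\in Z$.
\end{itemize}
From a vertex in this set, $i$ can force a visit to $U$ that is preceded only by
vertices of $X$. From any other vertex, the opponent can prevent such a visit.
Similarly, $\Reach(X,U)$ is the least $Z\supseteq U$ containing every $v\in X$
that has a successor in $Z$. Both operators are monotone in $X$ and $U$ and
idempotent in $U$, and
\[
\Attr_i(X,U)\subseteq\Reach(X,U)\subseteq X\cup U .
\]
Both are computed in $\bigO(m)$ time by a backward search from $U$, which counts
for each vertex how many of its outgoing edges have been traversed.

\paragraph{Classes.} Given an equivalence relation on $V$, we write $[v]$ for
the class of $v$, and we call a set \emph{closed} if it is a union of classes.
An \emph{exit} of a class $B$ is an edge from $B$ to $V\setminus B$; it is owned
by the owner of its source. The classes entered by exits of $B$ are the
\emph{exit classes} of $B$. A \emph{bottom vertex} of $B$ is a vertex of $B$
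with no successor in $B$.

\section{Governed Stuttering and Escape Stuttering Equivalence}
\label{sec:equiv}

An equivalence used for minimisation should be contained in the following one.

\begin{definition}
Vertices $v$ and $w$ are \emph{winner equivalent}, written $v\sim_w w$, if one
player has a winning strategy from both.
\end{definition}
We recall the relation of~\cite{CKW12,CKW18}, phrased in terms of attractors.

\begin{definition}
An equivalence is a \emph{governed stuttering bisimulation} if every $V_p$ is
closed and, for every class $B$ and player $i$:
\begin{description}
\item[(G1)] if $i$ owns an exit of $B$ into a class $C$, then
$B\subseteq\Attr_i(B,C)$;
\item[(G2)] $\Attr_i(B,V\setminus B)$ contains all vertices of $B$ or none.
\end{description}
The largest such equivalence is \emph{governed stuttering bisimilarity},
written $\simeq$.
\end{definition}
Condition (G2) says that the vertices of $B$ agree on whether player $1-i$ can
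keep the token in $B$ forever. It is shown in~\cite{CKW18} that $\simeq$ exists
and that it is strictly coarser than the stuttering equivalence $\eqsim$
of~\cite{CKW11}.

This definition treats the players alike, although only one of them needs to
leave a given priority. We call player $1-(p\bmod 2)$ the \emph{escaper} of $p$,
and put
\[
\Esc_p(U)=\Attr_{1-(p\bmod 2)}(V_p,U).
\]
A vertex is \emph{active} if it is owned by the escaper of its own priority, and
\emph{passive} otherwise. We define two notions. The first suffices to preserve
winners; the second adds what we need for quotienting and for a fast algorithm.

\begin{definition}
Let $R$ be an equivalence for which every $V_p$ is closed.
\begin{itemize}
\item $R$ is an \emph{escape bisimulation} if $\Esc_p(U)$ is closed for all $p$
and all closed $U\subseteq V\setminus V_p$.
\item $R$ is an \emph{escape stuttering bisimulation} if $\Esc_p(U)$ and
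$\Reach(X,U)$ are closed for all $p$ and all closed $X,U\subseteq V$.
\end{itemize}
\emph{Escape stuttering equivalence}, written $\approx$, is the least
equivalence containing all escape stuttering bisimulations.
\end{definition}
A set is closed for $\approx$ exactly when it is closed for every escape
stuttering bisimulation, and the operators preserve this property. Hence
$\approx$ is itself an escape stuttering bisimulation, and it is the largest
one. In particular it is an escape bisimulation.

The definition quantifies over exponentially many sets. The next two lemmas
replace this by conditions on single classes.

\begin{lemma}\label{lem:closure}
Consider an equivalence in which every class $B$ satisfies
\begin{description}
\item[(L1)] $B\subseteq\Reach(B,C)$ for every exit class $C$ of $B$.
\end{description}
Then a bottom vertex of a class has an edge into every exit class of that class.
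If $X$ and $U$ are closed, then $\Reach(X,U)$ is closed. So is $\Attr_i(X,U)$,
provided that every class $B\subseteq X$ satisfies:
\begin{description}
\item[(a)] if $i$ owns an exit of $B$ into a class $C$, then
$B\subseteq\Attr_i(X,C)$;
\item[(b)] if $1-i$ owns a bottom vertex of $B$, then
$B\subseteq\Attr_i(B,V\setminus B)$.
\end{description}
\end{lemma}
\begin{proof}
A bottom vertex of $B$ can belong to $\Reach(B,C)$ only through an edge into
$C$, which gives the first claim.

Let $T$ be $\Reach(X,U)$ or $\Attr_i(X,U)$, and let $Z$ be the union of the
classes contained in $T$. Then $U\subseteq Z\subseteq T$. By minimality of $T$,
it suffices to show that $Z$ obeys the rules defining $T$. Suppose that a rule
would add some $v\in X\setminus Z$ to $Z$. The class $B=[v]$ lies in $X$ and is
disjoint from $Z$. We derive the contradiction $B\subseteq T$ in each of three
cases.
\begin{enumerate}
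\item $T=\Reach(X,U)$. Then $v$ has an edge into a class $C\subseteq Z$, and
(L1) gives $B\subseteq\Reach(B,C)\subseteq\Reach(X,T)=T$.
\item $T=\Attr_i(X,U)$ and $\own(v)=i$. Again $v$ has an edge into a class
$C\subseteq Z$, and (a) gives $B\subseteq\Attr_i(X,C)\subseteq\Attr_i(X,T)=T$.
\item $T=\Attr_i(X,U)$ and $\own(v)\ne i$. All successors of $v$ are in $Z$, so
$v$ is a bottom vertex. By the first claim, all exit classes of $B$ lie in $Z$.
By (b), player $i$ can force the token out of $B$, and hence into $Z$. So
$B\subseteq\Attr_i(B,Z)\subseteq T$. \qed
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:governed}
For a governed stuttering bisimulation, $\Reach(X,U)$ and $\Attr_i(X,U)$ are
closed for both players $i$ and all closed $X,U$. In particular,
${\simeq}\subseteq{\approx}$.
\end{corollary}
\begin{proof}
Condition (G1) implies (L1) and (a). A bottom vertex of $B$ lies in
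$\Attr_i(B,V\setminus B)$, so (G2) implies (b). \qed
\end{proof}

\begin{lemma}\label{lem:local}
An equivalence for which every $V_p$ is closed is an escape stuttering
bisimulation if and only if every class $B$, say of priority $p$, satisfies
(L1) and:
\begin{description}
\item[(L2)] if an active vertex of $B$ has an edge into an exit class $C$, then
$B\subseteq\Esc_p(C)$;
\item[(L3)] if $B$ has a passive bottom vertex, then
$B\subseteq\Esc_p(V\setminus B)$.
\end{description}
\end{lemma}
\begin{proof}
In each condition, the set required to contain $B$ contains at least one vertex
of $B$. For an escape stuttering bisimulation that set is closed, so the
conditions are necessary. For sufficiency, apply Lemma~\ref{lem:closure}, taking
for the attractor $X=V_p$ and $i$ the escaper of $p$. Then (a) is (L2), and (b)
is (L3), because $\Attr_i(V_p,V\setminus B)=\Attr_i(B,V\setminus B)$. \qed
\end{proof}

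\begin{example}\label{ex:gap}
Let $r\ge2$. Take vertices $a$ and $b$ of priorities $0$ and $3$, with arbitrary
owners, each with a self-loop as its only outgoing edge. Add a set
$K=\{x_1,\ldots,x_{2r-1}\}$ of vertices of priority $1$, with
$\own(x_t)=t\bmod2$ and edges
\[
x_1\to b,\quad x_t\to x_{t-1}\ (t>1),\quad x_t\to x_{t+1}\ (t\text{ even}),\quad
x_t\to a\ (t\text{ odd}).
\]
The classes of $\approx$ are $\{a\}$, $\{b\}$ and $K$. To see this, we check
Lemma~\ref{lem:local} for $K$. Every $x_t$ has a path within $K$ to $x_1$, which
gives (L1). No active vertex has an exit, which gives (L2). Induction on $t$
shows $x_t\in\Esc_1(\{a,b\})$, which gives (L3).

In contrast, $\simeq$ is the identity. Put $X_t=\{b,x_1,\ldots,x_t\}$ and
$X_0=\{b\}$. Then
\[
\Attr_{t\bmod2}(K,X_{t-1})=X_t \qquad (1\le t\le 2r-1).
\]
Indeed, $x_t$ has an edge into $X_{t-1}$. For $s>t$, the vertex $x_s$ has no
successor in $X_t$ if it has the same owner as $x_t$, and otherwise it has a
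successor, $a$ or $x_{s+1}$, outside $X_t$. By Corollary~\ref{cor:governed} and
induction, every $X_t$ is closed for $\simeq$.
\end{example}

We now prove that escape bisimulations preserve winners. As in~\cite{CKW11}, a
player imitates a winning strategy from a related vertex. The imitation
in~\cite{CKW11} visits the same sequence of classes as the original play, which
may be impossible here. We therefore match the two plays only at the moments
when the priority changes.

Let $\phi$ be a memoryless strategy and $x\in V_p$. We write $\nxt_\phi(x)$ for
the set of vertices outside $V_p$ that end a $\phi$-consistent path from $x$
whose earlier vertices all lie in $V_p$.

\begin{lemma}\label{lem:stretch}
Let $R$ be an escape bisimulation, let $x,y\in V_p$ with $x\mathrel{R}y$, and
let $\phi$ be a memoryless strategy with which $i$ wins from $x$. Then $i$ has a
strategy from $y$ under which every play either stays in $V_p$ and is won by
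$i$, or has a first vertex outside $V_p$ that is related to a vertex of
$\nxt_\phi(x)$.
\end{lemma}
\begin{proof}
Let $Y$ be the union of the classes that meet $\nxt_\phi(x)$. This set is closed
and disjoint from $V_p$. There are two cases.
\begin{enumerate}
\item Player $i$ is the escaper of $p$. Since $\phi$ wins, every
$\phi$-consistent play from $x$ leaves $V_p$, and it first does so into $Y$.
Thus $x\in\Esc_p(Y)$. This set is closed, so $y\in\Esc_p(Y)$, and $i$ can force
the token from $y$ through $V_p$ to $Y$.
\item Player $1-i$ is the escaper of $p$. Let $U=V\setminus(V_p\cup Y)$. From
$x$, the strategy $\phi$ prevents a visit to $U$ preceded only by vertices of
$V_p$. Thus $x\notin\Esc_p(U)$. This set is closed, so $y\notin\Esc_p(U)$, and
$i$ can prevent such a visit from $y$ too. A resulting play either first leaves
$V_p$ into $Y$, or stays in $V_p$ and is won by $i$. \qed
\end{enumerate}
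\end{proof}
Chaining these strategies gives a strategy for the whole game.

\begin{lemma}\label{lem:sound}
Every escape bisimulation $R$ is contained in $\sim_w$.
\end{lemma}
\begin{proof}
Let $x_0\mathrel{R}y_0$, and let $i$ win from $x_0$ with the memoryless strategy
$\phi$. From $y_0$, player $i$ plays in phases. At the start of phase $j$ the
token is on $y_j$, and $i$ remembers a vertex $x_j$, related to $y_j$, from
which $\phi$ wins. Player $i$ follows the strategy of Lemma~\ref{lem:stretch}
until the priority changes, say at $y_{j+1}$, and then picks some
$x_{j+1}\in\nxt_\phi(x_j)$ related to $y_{j+1}$. As $\phi$ is memoryless and
finite prefixes do not affect the winner, $\phi$ wins from $x_{j+1}$.

If some phase never ends, $i$ wins by Lemma~\ref{lem:stretch}. Otherwise, the
play consists of finite, non-empty stretches of priorities
$\Omega(x_0),\Omega(x_1),\ldots$ Joining the paths that witness
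$x_{j+1}\in\nxt_\phi(x_j)$ gives a $\phi$-consistent play from $x_0$ that
consists of finite, non-empty stretches of the same priorities. Player $i$ wins
that play, and the same priorities occur infinitely often in both. \qed
\end{proof}

\begin{theorem}\label{thm:main}
In every parity game,
${\eqsim}\subseteq{\simeq}\subseteq{\approx}\subseteq{\sim_w}$, and each
inclusion is strict in some game. For every odd $n\ge5$ there is a game with $n$
vertices in which $\simeq$ has $n$ classes and $\approx$ has three.
\end{theorem}
\begin{proof}
The first inclusion and its strictness are from~\cite{CKW18}. The second is
Corollary~\ref{cor:governed}, and Example~\ref{ex:gap} gives its strictness and
the last claim. The third is Lemma~\ref{lem:sound}. It is strict in the game
consisting of two self-loops with priorities $0$ and $2$. \qed
\end{proof}

To minimise a game we also need a quotient. A class may contain vertices of both
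players, so its owner and its edges must be chosen with some care.

\begin{definition}\label{def:quotient}
The \emph{quotient} $\quot$ of $\game$ has the classes of $\approx$ as its
vertices. A class $B$ has the priority of its members. Its owner and edges are
given by the first case that applies.
\begin{enumerate}
\item Some active vertex of $B$ has an exit. Then $B$ is active, and has an edge
to each exit class entered by an edge from an active vertex of $B$.
\item $B$ has a bottom vertex. Then $B$ is passive, and has an edge to each of
its exit classes.
\item Otherwise, $B$ is passive and has only a self-loop.
\end{enumerate}
\end{definition}
Every class receives a successor, and $\quot$ has at most $m$ edges.

\begin{theorem}\label{thm:quotient}
A player wins from $v$ in $\game$ if and only if that player wins from $[v]$ in
$\quot$.
\end{theorem}
\begin{proof}
For closed $U$, let $\widehat U$ be the set of classes contained in $U$. Fix $p$
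and a closed $U$. Let $T=\Esc_p(U)$ in $\game$, which is closed, and let
$\mathcal{A}=\Esc_p(\widehat U)$ in $\quot$. We claim that
$\mathcal{A}=\widehat T$.

For $\mathcal{A}\subseteq\widehat T$, we check that $\widehat T$ obeys the
attractor rules in $\quot$. Let $B\subseteq V_p$ be a class. If $B$ falls under
case~1 and has a successor in $\widehat T$, then an active vertex of $B$ has an
edge into $T$. If $B$ falls under case~2 and all its successors are in
$\widehat T$, then a bottom vertex of $B$ has all its successors in $T$. Either
way $B$ meets $T$, so $B\in\widehat T$. In case~3 the only successor of $B$ is
$B$, so the rules add nothing.

For the converse, we check that $Z=\bigcup\mathcal{A}$ obeys the attractor rules
in $\game$. Suppose that a rule would add $v\in V_p\setminus Z$, and let
$B=[v]$. If $v$ is active, it has an exit into $Z$, so $B$ falls under case~1
and has a successor in $\mathcal{A}$. If $v$ is passive, all its successors are
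in $Z$. It is then a bottom vertex, and by Lemma~\ref{lem:closure} all exit
classes of $B$ are in $\mathcal{A}$. So $B$ falls under case~1 or~2, and all its
successors are in $\mathcal{A}$. In both situations $B\in\mathcal{A}$,
contradicting $v\notin Z$. This proves the claim.

On the disjoint union of $\game$ and $\quot$, consider the equivalence with
classes $B\cup\{B\}$. Its closed sets are the sets $U\cup\widehat U$ with $U$
closed. By the claim it is an escape bisimulation, so Lemma~\ref{lem:sound}
applies. \qed
\end{proof}

The proof also translates strategies. Given a memoryless winning strategy in
$\quot$, the construction in Lemma~\ref{lem:sound} wins in $\game$, and it
consults the quotient only at the start and when the priority changes.

\section{Complexity}\label{sec:complexity}

We now turn to the cost of minimisation. Games are given by adjacency lists, and
time is measured on a random access machine.

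\subsection{Algorithms}

Both algorithms refine a partition of $V$, starting from the non-empty sets
$V_p$. We call its members \emph{blocks} and use the terminology for classes for
them as well. To \emph{split} a block $B$ by a set $S$ is to replace it by
$B\cap S$ and $B\setminus S$, if both are non-empty.

\begin{theorem}\label{thm:fast}
The equivalence $\approx$ and its quotient can be computed deterministically in
$\bigO(km)$ time and $\bigO(m)$ space, where $k$ is the number of classes of
$\approx$.
\end{theorem}
\begin{proof}
Every block is marked \emph{new} when it is created, including the initial
blocks and both parts of a split. We repeatedly perform the first applicable
step.
\begin{enumerate}
\item If some block $C$ is new, remove its mark, compute $S=\bigcup_p\Esc_p(C)$
and split every block by $S$.
\item If a block $B$ violates (L1) for an exit class $C$, split $B$ by
$\Reach(B,C)$.
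\item If a block $B\subseteq V_p$ violates (L3), split $B$ by
$\Esc_p(V\setminus B)$.
\item Otherwise, stop.
\end{enumerate}

\emph{Correctness.} All blocks remain closed for $\approx$, because the initial
blocks are closed and each splitting set is then closed by definition. The
splits in steps~2 and~3 are proper, since the splitting set meets $B$ without
containing it.

In step~1 we have $\Esc_p(C)=C\cup(S\cap V_p)$, because
$C\subseteq\Esc_q(C)\subseteq C\cup V_q$ for all $q$. After this step, each
$\Esc_p(C)$ is therefore a union of blocks, and later splits keep it so. On
termination this holds for every block $C$. An active vertex of priority $p$
with an edge into $C$ lies in $\Esc_p(C)$, so (L2) holds. Conditions (L1) and
(L3) hold because steps~2 and~3 do not apply. By Lemma~\ref{lem:local}, the
final partition is an escape stuttering bisimulation. Its blocks are closed for
$\approx$, so it equals $\approx$.

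\emph{Number of steps.} Fewer than $k$ splits take place and fewer than $2k$
blocks are ever created. Step~1 is performed at most once per block, so there
are $\bigO(k)$ steps in all. It remains to carry out each step, including its
test, in $\bigO(m)$ time.

\emph{Step 1.} One backward search from $C$ computes $S$. Once it has found $u$,
it traverses an edge $v\to u$ only if $u\in C$ or $\Omega(v)=\Omega(u)$. It adds
an active vertex when one of its outgoing edges has been traversed, and a
passive vertex when all have been. Splitting all blocks takes $\bigO(n)$ time.

\emph{Step 2.} Keep only the edges inside blocks, and compute the strongly
connected components of the resulting graph. Call a component \emph{terminal} if
no kept edge leaves it. Every vertex reaches a terminal component within its
block. Hence (L1) holds for $B$ exactly when each terminal component in $B$ has,
in $\game$, an edge into every exit class of $B$. Using one time-stamped array
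indexed by blocks, count the distinct exit classes entered from each block and
from each terminal component. This takes $\bigO(m)$ time. If a component has a
smaller count than its block, one more scan finds a missing class $C$, and one
search computes $\Reach(B,C)$.

\emph{Step 3.} Finding the bottom vertices of $B$ and computing
$B\cap\Esc_p(V\setminus B)$ involves only edges that start in $B$. All blocks
together take $\bigO(m)$ time.

There are at most $k$ distinct priorities, so the initial partition takes
$\bigO(kn)$ time. Definition~\ref{def:quotient} can be evaluated in $\bigO(m)$
time. Only the partition and its marks are kept between steps, which gives the
space bound. \qed
\end{proof}

Each block is used in step~1 only once because $\Esc_p(C)$ does not depend on
how the rest of the game is partitioned. The set $\Attr_i(B,C)$ in (G1), by
contrast, may shrink whenever $B$ is split. For $\simeq$ we therefore use a
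different argument, which charges the work to the lighter part of each split in
the manner of~\cite{PT}. Its counting of exit classes resembles the analysis of
the basic algorithm in~\cite{CDHL}.

\begin{theorem}\label{thm:governed}
Governed stuttering bisimilarity can be computed deterministically in
$\bigO(m^2\log n)$ time.
\end{theorem}
\begin{proof}
Each round splits one block $B$ by a set $\Attr_i(B,U)$, with $U$ a union of
blocks, until (G1) and (G2) hold. By Corollary~\ref{cor:governed} the blocks
remain closed for $\simeq$, so the result is $\simeq$.

Let $\wt(X)$ be the sum of the in-degrees and out-degrees of the vertices in
$X$, so that $\wt(V)=2m$. We show that a round takes $\bigO(mz)$ time if the
lighter part of its split has weight $z$, and that the last round takes
$\bigO(mn)$ time. A vertex is in the lighter part at most $\log_2(2m)$ times, so
the values $z$ sum to at most $2m\log_2(2m)$, and the theorem follows.

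A round begins with two tests that take $\bigO(m)$ time. First we test (G2) for
all blocks, and split if it fails. If it holds, a block with at most one exit
class satisfies (G1), since the source of an exit owned by $i$ lies in
$\Attr_i(B,V\setminus B)$. Next we look for a block $B$ with at least two exit
classes in which both players own exits. Such a block has vertices $v,v'$ with
different owners and with exits into different classes $C,C'$. We split it by
$\Attr_{\own(v)}(B,C)$, which contains $v$ but not $v'$.

If neither test yields a split, (G1) is in doubt only for blocks $B$ whose exits
all belong to one player $i_B$. For such a block and an exit class $C$, put
\[
A(B,C)=B\cap\Attr_{i_B}(B,C).
\]
This set is non-empty. Call the pair $(B,C)$ \emph{faulty} if $A(B,C)\ne B$. Its
\emph{size} is then the smaller of the weights of $A(B,C)$ and
$B\setminus A(B,C)$. There are at most $m$ pairs, and we group the exits by pair
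in $\bigO(m)$ time. A backward search from its group of exits then computes
$A(B,C)$ in at most $c\cdot\wt(A(B,C))$ steps, for a constant $c$. After each
search, complete or not, we reset only the counters it touched.

A \emph{probe} with parameter $s$ does the following, in $\bigO(ms)$ time.
\begin{enumerate}
\item For every pair, run the search, abandoning it after $cs$ steps.
\item For every block in doubt, run the search to completion for $s+1$ of its
exit classes, or for all of them if there are fewer.
\end{enumerate}
We claim that the probe finds a faulty pair whenever some faulty pair $(B,C)$
has size at most $s$. Write $A=A(B,C)$ and $Y=B\setminus A$. If $\wt(A)\le s$,
part~1 finds $(B,C)$. Otherwise $\wt(Y)\le s$, so at most $s$ exit classes
receive an edge from $Y$. Part~2 then examines either $C$, or an exit class $C'$
that receives no edge from $Y$. In the latter case, a vertex of $i_B$ in $Y$ has
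no successor in $A\cup C'$. A vertex of the opponent in $Y$ has no exit and is
not in $A$, so it has a successor in $Y$. Thus $A\cup C'$ obeys the rules for
$\Attr_{i_B}(B,C')$. It follows that $A(B,C')\subseteq A$, so $(B,C')$ is
faulty. This proves the claim.

We probe with $s=1,2,4,\ldots$ until a faulty pair is found or a probe with
$s\ge n$ finds none. In the second event all pairs have been examined, so (G1)
holds, and we have spent $\bigO(mn)$ time. In the first event we split by the
pair found. Its size $z$ exceeds $s/2$, because either $s=1$ or the previous
probe found nothing. The round therefore takes $\bigO(ms)=\bigO(mz)$ time. \qed
\end{proof}

\subsection{A Conditional Lower Bound}

One may hope to match the $\bigO(m\log n)$ bound for stuttering equivalence. The
next theorem gives an obstacle that applies to every escape bisimulation
containing $\simeq$, and so to both $\simeq$ and $\approx$. The proof divides
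the variables into halves, as in~\cite{Wil}, and uses one target per
half-assignment in a game that can be restarted, following~\cite{CDHL}.

\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1$. Suppose that an algorithm, given a game with priorities
$0$ and $1$ and two of its vertices, runs in $\bigO(m^{2-\varepsilon})$ time,
accepts if the vertices are related by $\simeq$, and rejects if no escape
bisimulation relates them. Then satisfiability of Boolean circuits with $N$
inputs and $s\ge N$ gates of fan-in at most two can be decided in
$\bigO(2^{(1-\varepsilon/2)N}s^2)$ time.
\end{theorem}
\begin{proof}
By adding dummy inputs, assume that $N$ is even and positive. Write the circuit
as $\Phi(x,y)$ with $x,y\in\{0,1\}^{N/2}$. Put $M=2^{N/2}$, and list the values
of $y$ as $y^1,\ldots,y^M$. Let
\[
D(y)=\bigwedge_x\neg\Phi(x,y).
\]
Then $\Phi$ is unsatisfiable exactly when $D(y^j)=1$ for all $j$. Replace
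constants by $y_1\wedge\neg y_1$ and $y_1\vee\neg y_1$, and push negations to
the inputs by keeping a positive and a negative copy of each gate. This presents
$D$ as a circuit of AND and OR gates over the $N$ literals of $y$, with
$\bigO(Ms)$ wires. Let $g$ be its output gate.

Let $K$ consist of the gates, the literals and one more vertex $h$, all of
priority~$1$. Add vertices $t_1,\ldots,t_M$ of priority $0$ and $u_1,\ldots,u_M$
of priority $1$. Player odd owns the AND gates, and player even owns all other
vertices. The edges are as follows:
\begin{itemize}
\item each gate has an edge to each of its inputs;
\item each literal has an edge to $g$, and to every $t_j$ such that $y^j$
satisfies it;
\item $h$ has an edge to $g$ and to every $t_j$;
\item $t_1\to u_1\to t_2\to u_2\to\cdots\to t_M\to u_M$, and $u_M\to u_M$.
\end{itemize}
This game has $m=\bigO(Ms)$ edges and can be built in $\bigO(Ms)$ time. We run
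the assumed algorithm on $g$ and $h$, which takes the time stated. It remains to
show that it accepts exactly when $\Phi$ is unsatisfiable.

Suppose that $\Phi$ is unsatisfiable. We show that the partition into $K$ and
singletons is a governed stuttering bisimulation, so that $g\simeq h$.
Singletons satisfy (G1) and (G2) trivially. The exits of $K$ belong to player
even and lead to the vertices $t_j$. By induction on the circuit, every literal
or gate that is true under $y^j$ lies in $\Attr_0(K,\{t_j\})$. In particular $g$
does. Moreover, player even can force the token to $g$ within $K$ from anywhere
in $K$, because every descent through the circuit ends in a literal. So
$K\subseteq\Attr_0(K,\{t_j\})$ for all $j$. This gives (G1), and also (G2) for
player even. The set $\Attr_1(K,V\setminus K)$ is disjoint from $K$, since
player odd owns no exit of $K$ and every vertex of $K$ has a successor in $K$.

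Suppose now that $\Phi$ is satisfiable, and consider any escape bisimulation. We
first show that every $\{t_j\}$ is closed. Say that a closed set
$S\subseteq V_1$ \emph{selects} $j$ if it contains $u_j$ and no other $u_l$. The
set $V_1\setminus\Esc_1(V_0)$ selects $M$. If $S$ selects $j$, then
$\{t_j\}=V_0\cap\Esc_0(S)$ is closed, and for $j>1$ the set
$V_1\cap\Esc_1(\{t_j\})$ selects $j-1$. Downward induction gives the claim.

Choose $j$ with $D(y^j)=0$. Starting from $g$, player odd can keep the token on
gates and literals that are false under $y^j$ for as long as it remains in $K$.
Indeed, a false AND gate has a false input, a false OR gate has only false
inputs, and the only successor of a literal in $K$ is the false gate $g$. If the
token leaves $K$, it moves to some $t_l$ with $l\ne j$, which is outside $V_1$.
Hence $g\notin\Esc_1(\{t_j\})$. This closed set contains $h$, so $g$ and $h$ are
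unrelated. \qed
\end{proof}

\subsection{Discussion}

Since $n\le m$, an algorithm for $\approx$ running in
$\bigO(n^{1-\varepsilon}m)$ or $\bigO(nm^{1-\varepsilon})$ time would satisfy
the hypothesis of Theorem~\ref{thm:lower}. It would beat exhaustive search by an
exponential factor, even for arbitrary circuits with $2^{\delta N}$ gates, for
any $\delta<\varepsilon/4$. We know of no such satisfiability algorithm. If none
exists, neither exponent in $\bigO(nm)$ can be lowered, and the exponent of $m$
in Theorem~\ref{thm:governed} is optimal too.

The use of general circuits matters. The corresponding bound in~\cite{CDHL}
rests on orthogonal vectors and on satisfiability of formulas in conjunctive
normal form with bounded clause width. Subexponential algorithms for such
formulas have recently been reported; see~\cite{MIT}. Our argument assumes
nothing about their hardness.

\section{Conclusions}\label{sec:concl}

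We have extended the theorem that stuttering equivalent vertices share their
winner to a relation strictly coarser than governed stuttering bisimilarity. Its
quotient can be computed within the $\bigO(nm)$ bound that first motivated
stuttering reduction of parity games. A polynomial improvement of that bound
would give a faster algorithm for general circuit satisfiability.

Our results are worst-case bounds. We have not implemented the algorithms, and
the gain on verification benchmarks remains to be measured. We also leave open
whether $\simeq$ itself can be computed in $\bigO(nm)$ time.

Like its two predecessors, $\approx$ relates only vertices of equal priority. It
therefore does not contain delayed simulation equivalence, and it does not
remedy the rapid alternation of priorities observed in~\cite{CKW11}. Merging
vertices of different priorities within the same time bound is a natural next
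step.

\end{document}
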